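\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}

\title{Counting Mismatches: An Elementary Proof that\\ ReCouple+ Converges to Semi-Discrete Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReCouple+ builds training pairs for flow matching by assigning $MN$ source samples to $N$ targets, with $M$ samples per target. Lim, Gupta, Mahoney and Erichson proved that, with one global block, the resulting coupling and its cost converge almost surely to those of semi-discrete optimal transport as $M\to\infty$. We give an elementary proof of this theorem under the same hypotheses. Draw an arrow from each sample's Laguerre cell to its assigned target whenever the two differ. Optimality forbids directed cycles, so one summation bounds the number of arrows by the imbalance of the cell counts. The strong law of large numbers then finishes the proof. We use neither weak convergence of measures nor the theorems of Prokhorov, Birkhoff--von Neumann and Brenier. The same count proves the limit theorem for smaller blocks and gives a finite-sample bound that holds for every admissible source.
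\end{abstract}

\section{Introduction}

Flow matching \citep{lipman} learns a velocity field from pairs of source and target points, so the rule that forms the pairs is part of the model. When the source is continuous and the data set is finite, a natural rule is semi-discrete optimal transport (SDOT). It cuts the source space into cells and sends each cell to one data point.

The ReCouple+ scheme of \citet{lim} replaces the continuous source by a pool of samples and solves an assignment problem with capacities. Their main theorem (Theorem~1, stated in full as Theorem~2) says that the global version of this scheme recovers SDOT as the pool grows. Their proof follows the standard route to stability in optimal transport (OT). It identifies the assignment with a Kantorovich plan, extracts weak subsequential limits, shows that these are optimal, appeals to uniqueness, and strengthens the mode of convergence. This route works for arbitrary targets. Here the target is finite, which suggests a more concrete question:
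\begin{center}
\fbox{How many samples do the assignment and the SDOT map send to different targets?}
\end{center}

We answer it with a deterministic inequality, from which the theorem follows directly. The inequality adapts the exchange digraph of \citet{bansil} to a finite sample; App.~\ref{app:related} explains this debt and compares other approaches. The note contains three results.
\begin{itemize}
\item {\bf An elementary proof of the main theorem.} We prove convergence of both the coupling and its cost, on one event of probability one and for all choices of optimal assignments. Repeated targets are allowed. Existence and uniqueness of the SDOT coupling are proved along the way.
\item {\bf A finite-sample bound.} The expected fraction of samples on which the two rules disagree is at most $(N-1)/(2\sqrt M)$, whatever the source and the dimension.
\item {\bf Smaller blocks by the same count.} One further observation gives the fixed-block limit of \citet[Theorem~3]{lim}, with no separate analysis of empirical rank blocks.
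\end{itemize}

\section{Optimal Transport and Pooled Assignment}
\label{sec:setting}

\subsection{Semi-Discrete OT}

Let $\mathcal P_2(\R^m)$ be the set of probability measures on $\R^m$ with finite second moment. For $P,P'\in\mathcal P_2(\R^m)$, let $W_2^2(P,P')$ be the infimum of $\E\|X-X'\|^2$ over all couplings $X\sim P$, $X'\sim P'$. The only fact about OT that we take from the literature is that $W_2$ satisfies the triangle inequality \citep[Theorem~7.3]{villani03}. The space $\R^d\times\R^d$ carries the Euclidean norm of $\R^{2d}$.

Fix an absolutely continuous source $\nu\in\mathcal P_2(\R^d)$ and targets $y_1,\dots,y_N\in\R^d$. Let $\Y$ be the set of distinct targets, with cardinality $K\le N$ and diameter $D$, and write
\[
\widehat\mu_N=\frac1N\sum_{i=1}^N\delta_{y_i}=\sum_{y\in\Y}p_y\,\delta_y .
\]
The SDOT coupling $\gamma_N^{\rm SDOT}$ is the coupling of $\nu$ and $\widehat\mu_N$ that attains $W_2^2(\nu,\widehat\mu_N)$. Lemma~\ref{lem:weights} shows that it exists, is unique, and is the law of $(Z,T(Z))$ for $Z\sim\nu$ and a map $T:\R^d\to\Y$. The sets $\{T=y\}$ are the \emph{Laguerre cells}.

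\subsection{ReCouple+}

Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\nu$, and put $n=MN$. With one global block ($B=N$), ReCouple+ gives each index $i\le N$ exactly $M$ of the samples $Z_1,\dots,Z_n$, at least total squared distance. Merging equal targets, this amounts to choosing $a_1,\dots,a_n\in\Y$ to
\begin{equation}\label{eq:assign}
\text{minimize}\quad\sum_{j=1}^n\|Z_j-a_j\|^2
\qquad\text{subject to}\quad \#\{j:a_j=y\}=np_y\quad\text{for all }y\in\Y .
\end{equation}
The output coupling and its cost are
\[
\widehat\gamma^+_{N,M}=\frac1n\sum_{j=1}^n\delta_{(Z_j,a_j)},
\qquad
\widehat C^+_{N,M}=\frac1n\sum_{j=1}^n\|Z_j-a_j\|^2 .
\]

\section{Counting Mismatches}

\paragraph{What should the assignment be compared with?}
We keep the same samples and send each $Z_j$ to $T(Z_j)$. The pairs $(Z_j,T(Z_j))$ are i.i.d.\ with law $\gamma_N^{\rm SDOT}$, so their empirical measure converges to the desired limit. They violate the capacities in \eqref{eq:assign}, but only by
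\begin{equation}\label{eq:imbalance}
\Delta_M:=\frac12\sum_{y\in\Y}\Bigl|\,p_y-\frac1n\#\{j\le n:T(Z_j)=y\}\Bigr| ,
\end{equation}
which tends to zero. It remains to show that correcting a small imbalance moves few samples.

\paragraph{Why do few samples move?}
Record each disagreement as an arrow $T(Z_j)\to a_j$. Undoing a cycle of arrows would preserve the capacities and lower the cost, so there is no cycle. The targets can therefore be placed on $K$ levels so that every arrow climbs. The total climb is at least the number of arrows, and it is determined by how many samples each target gains or loses.

\begin{theorem}[Informal: few mismatches, hence convergence]\label{thm:informal}
An optimal assignment differs from the SDOT map on at most a fraction $(K-1)\Delta_M$ of the samples. Consequently, the ReCouple+ coupling and its cost converge almost surely to those of SDOT.
\end{theorem}

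App.~\ref{app:proofs} has the precise statement and the complete proof. Table~\ref{tab:compare} lists the tools that it replaces.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs. Everything in the last column is proved in App.~\ref{app:proofs}.}
\label{tab:compare}
\vspace{0.15cm}
\begin{tabular}{lll}
\toprule
Task & \citet{lim} & This note\\
\midrule
Pass to Kantorovich plans & Birkhoff--von Neumann theorem & not needed\\
Produce a limit & tightness, Prokhorov's theorem & not needed\\
Identify the limit & convergence of costs, semicontinuity & one swap and one sum\\
Uniqueness of SDOT & Brenier's theorem & a strict pointwise inequality\\
Convergence in $W_2$ & weak convergence with moments, twice & rounding and the strong law\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a finite target, the sampling error of the source affects the labels only through the cell counts, and an optimal assignment amplifies the error in these counts by a factor of at most $K-1$. This explains both the global and the fixed-block limits of ReCouple+. The argument needs a finite target, whereas the compactness proof does not. Also, our finite-sample bound is informative only when $M$ is of order $N^2$ or larger, so it does not describe the small pooling factors used in practice.

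\begin{thebibliography}{99}

\bibitem[Ahuja et~al.(1993)]{ahuja}
R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin.
\emph{Network Flows}. Prentice Hall, 1993.

\bibitem[arXiv:2612.10032(2026)]{gcmm}
\emph{Generative couplings via majorization-minimization}.
Preprint, arXiv:2612.10032, 2026.

\bibitem[Aurenhammer et~al.(1998)]{aha}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov.
Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20:61--76, 1998.

\bibitem[Bansil and Kitagawa(2020)]{bansil}
M.~Bansil and J.~Kitagawa.
Quantitative stability in the geometry of semi-discrete optimal transport.
arXiv:2002.02022, 2020.

\bibitem[Bo\"it\'e et~al.(2026)]{boite}
S.~Bo\"it\'e, J.~Delon, and K.~Nadjahi.
Expected batch optimal transport plans and consequences for flow matching.
arXiv:2605.12174, 2026.

\bibitem[Cuesta-Albertos et~al.(1997)]{cuesta}
J.~A. Cuesta-Albertos, C.~Matr\'an, and A.~Tuero-D\'iaz.
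Optimal transportation plans and convergence in distribution.
\emph{Journal of Multivariate Analysis}, 60:72--83, 1997.

\bibitem[Gu et~al.(2013)]{gu}
X.~Gu, F.~Luo, J.~Sun, and S.-T. Yau.
Variational principles for Minkowski type problems, discrete optimal transport, and discrete Monge--Amp\`ere equations.
arXiv:1302.5472, 2013.

\bibitem[Jeon(2026)]{jeon}
J.~Jeon.
Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case.
arXiv:2612.01230, 2026.

\bibitem[Lim et~al.(2026)]{lim}
S.~H. Lim, A.~Gupta, M.~W. Mahoney, and N.~B. Erichson.
Coarse-graining optimal transport for rollout-free post-training of flow matching.
arXiv:2610.41269, 2026.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[Pooladian et~al.(2023)]{pooladian}
A.-A. Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos, Y.~Lipman, and R.~T.~Q. Chen.
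Multisample flow matching: straightening flows with minibatch couplings.
arXiv:2304.14772, 2023.

\bibitem[Varadarajan(1958)]{varadarajan}
V.~S. Varadarajan.
On the convergence of sample probability distributions.
\emph{Sankhy\=a}, 19:23--26, 1958.

\bibitem[Villani(2003)]{villani03}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Villani(2009)]{villani09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Related Work}
\label{app:related}

\paragraph{Stability by compactness}
Weak convergence of empirical optimal plans follows from general stability theorems \citep[see][Theorem~5.20]{villani09}, combined with uniqueness of the limiting plan. \citet{pooladian} argue in this way for minibatch couplings, using a theorem of \citet{cuesta}. The preprint \citet{gcmm} does so for assignments with capacities. Such deductions are brief because the cited theorem contains the compactness argument, which \citet{lim} write out. Our proof uses no stability theorem.

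\paragraph{Exchange graphs}
The closest earlier work is \citet[Section~2]{bansil}. They fix a compactly supported, absolutely continuous source and compare the Laguerre cells of two target weight vectors. They show that the digraph of exchanged mass is acyclic. They then bound that mass by using a topological ordering and perturbing the capacities one coordinate at a time. The digraph, its acyclicity and the use of an ordering are their ideas, and Lemma~\ref{lem:count} is a discrete counterpart of their Theorem~1.3. Cycle cancellation is also classical in minimum-cost flow \citep{ahuja}, and \citet{gcmm} uses augmenting paths to track the replacement of one source point.

What we add is to apply the digraph to the sample itself, so that a change of source becomes a change of capacities. We also replace the coordinatewise perturbation by a single sum, and show that acyclicity survives the block constraint.

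\paragraph{Rates for batch OT}
\citet{boite} obtain rates for the expected minibatch plan with a Gaussian source and a finite target, including a bound on mislabelled mass that decays as the inverse square root of the batch size. \citet{jeon} finds the exact asymptotics of the $W_2$ error of that plan for smooth log-concave sources, by studying the empirical dual weights. These results are finer than ours under stronger hypotheses. We never introduce empirical dual weights.

\paragraph{Classical ingredients}
Lemma~\ref{lem:weights} and its variational proof are standard \citep{aha,gu}. Lemma~\ref{lem:lln} is the $W_2$ form of the theorem of \citet{varadarajan}, and its proof by rounding is folklore. We include both proofs so that the whole argument is visible.

\section{Theoretical Results and Proofs}
\label{app:proofs}

\subsection{Three Elementary Lemmas}

\begin{lemma}[Laguerre weights]\label{lem:weights}
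Let $\nu\in\mathcal P_2(\R^d)$ be absolutely continuous, and let $\mu=\sum_{y\in\Y}p_y\delta_y$ be a probability measure with $\Y\subset\R^d$ finite and all $p_y>0$. There are $\psi\in\R^{\Y}$ and a Borel map $T:\R^d\to\Y$ with $T_\#\nu=\mu$ such that, for $\nu$-a.e.\ $z$,
\begin{equation}\label{eq:strict}
\|z-T(z)\|^2-\psi_{T(z)}<\|z-y\|^2-\psi_y\qquad\text{for all }y\in\Y\setminus\{T(z)\}.
\end{equation}
Moreover, $(\mathrm{Id},T)_\#\nu$ is the unique optimal coupling of $\nu$ and $\mu$.
\end{lemma}

\begin{proof}
The function
\[
\Phi(\psi)=\sum_y p_y\psi_y+\int\min_y\bigl(\|z-y\|^2-\psi_y\bigr)\,d\nu(z)
\]
is continuous and is unchanged when a constant is added to all the $\psi_y$. If $\max_y\psi_y=0$, then
$\Phi(\psi)\le-(\min_yp_y)\|\psi\|_\infty+\max_y\int\|z-y\|^2d\nu$.
Hence $\Phi$ attains its maximum at some $\psi$.

Let $T(z)$ be the first $y$, in a fixed order, that minimizes $\|z-y\|^2-\psi_y$. Two distinct targets tie only on a hyperplane, so \eqref{eq:strict} holds $\nu$-a.e. Where it holds, the integrand has derivative $-\mathbf 1\{T(z)=y\}$ in $\psi_y$. The integrand is $1$-Lipschitz in $\psi_y$, so dominated convergence gives $0=\partial\Phi/\partial\psi_y=p_y-\nu(T=y)$.

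Finally, let $(Z,Y)$ be any coupling of $\nu$ and $\mu$. Since $Y$ and $T(Z)$ have the same law, $\E\psi_Y=\E\psi_{T(Z)}$. Thus \eqref{eq:strict} gives $\E\|Z-T(Z)\|^2\le\E\|Z-Y\|^2$, with equality only if $Y=T(Z)$ almost surely.
\end{proof}

\begin{lemma}[Counting arrows]\label{lem:count}
Let $t_1,\dots,t_n$ and $a_1,\dots,a_n$ lie in a set of $K$ labels. Let $u_\ell$ and $v_\ell$ be the numbers of $j$ with $a_j=\ell$ and with $t_j=\ell$, respectively. Draw an arrow $t_j\to a_j$ whenever $t_j\ne a_j$. If the arrows form no directed cycle, then
\[
\#\{j:t_j\ne a_j\}\le\frac{K-1}{2}\sum_\ell|u_\ell-v_\ell| .
\]
\end{lemma}

\begin{proof}
Let $h(\ell)$ be the number of arrows in a longest directed walk ending at $\ell$. No walk repeats a label, so $0\le h\le K-1$, and $h$ increases by at least $1$ along each arrow. Therefore
\[
\#\{j:t_j\ne a_j\}\le\sum_j\bigl(h(a_j)-h(t_j)\bigr)=\sum_\ell h(\ell)(u_\ell-v_\ell)\le(K-1)\sum_\ell(u_\ell-v_\ell)_+ .
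\]
The last sum is $\frac12\sum_\ell|u_\ell-v_\ell|$, because $\sum_\ell u_\ell=\sum_\ell v_\ell$.
\end{proof}

\begin{lemma}[Strong law in $W_2$]\label{lem:lln}
If $X_1,X_2,\dots$ are i.i.d.\ with law $P\in\mathcal P_2(\R^m)$ and $P_n=\frac1n\sum_{j\le n}\delta_{X_j}$, then $W_2(P_n,P)\to0$ almost surely.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose a Borel map $f:\R^m\to\R^m$ with finite range and $\E\|X_1-f(X_1)\|^2\le\varepsilon^2$. By the triangle inequality,
\[
W_2(P_n,P)\le\Bigl(\frac1n\sum_{j\le n}\|X_j-f(X_j)\|^2\Bigr)^{1/2}+W_2(f_\#P_n,f_\#P)+\varepsilon .
\]
By the strong law, almost surely the first term has a limit of at most $\varepsilon$ and the frequency of each value of $f$ converges to its probability. The second term then tends to zero: leave the common mass in place and move the rest within the finite range of $f$. So $\limsup_nW_2(P_n,P)\le2\varepsilon$ almost surely. Now take $\varepsilon=1,\frac12,\frac13,\dots$
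\end{proof}

\subsection{The Detailed Form of Theorem~\ref{thm:informal} and a Corollary}

Let $T$ and $\psi$ be given by Lemma~\ref{lem:weights} for $(\nu,\widehat\mu_N)$, so that $\gamma_N^{\rm SDOT}=(\mathrm{Id},T)_\#\nu$. The limits in \eqref{eq:limits} below are Theorem~2 of \citet{lim}.

\begin{theorem}[Mismatch bound and global limit]\label{thm:main}
In the setting of Section~\ref{sec:setting}, there is an event $\Omega_0$ of probability one on which the following holds. For every $M$, every solution of \eqref{eq:assign} satisfies
\begin{equation}\label{eq:mismatch}
\frac1n\#\{j\le n:a_j\ne T(Z_j)\}\le(K-1)\Delta_M .
\end{equation}
For every choice of solutions, as $M\to\infty$,
\begin{equation}\label{eq:limits}
W_2\bigl(\widehat\gamma^+_{N,M},\gamma_N^{\rm SDOT}\bigr)\to0
\qquad\text{and}\qquad
\widehat C^+_{N,M}\to W_2^2(\nu,\widehat\mu_N).
\end{equation}
\end{theorem}

\begin{proof}
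Put $\widetilde\gamma_M=\frac1n\sum_{j\le n}\delta_{(Z_j,T(Z_j))}$. Let $\Omega_0$ be the event that \eqref{eq:strict} holds at every $Z_j$, that $\Delta_M\to0$, and that $W_2(\widetilde\gamma_M,\gamma_N^{\rm SDOT})\to0$. It has probability one by Lemma~\ref{lem:weights}, the strong law and Lemma~\ref{lem:lln}. Its definition involves no assignment. We work on $\Omega_0$.

\medskip\noindent
\textbf{Step 1: The arrows $T(Z_j)\to a_j$ form no cycle.}

Suppose that the arrows indexed by a nonempty set $S$ form a directed cycle. Then $(T(Z_j))_{j\in S}$ is a rearrangement of $(a_j)_{j\in S}$, so replacing $a_j$ by $T(Z_j)$ for $j\in S$ preserves the constraints in \eqref{eq:assign}. Sum \eqref{eq:strict} over $j\in S$, with $z=Z_j$ and $y=a_j$. The weights cancel, leaving
\[
\sum_{j\in S}\|Z_j-T(Z_j)\|^2<\sum_{j\in S}\|Z_j-a_j\|^2 .
\]
This contradicts optimality. Lemma~\ref{lem:count}, with $t_j=T(Z_j)$ and $u_y=np_y$, now gives \eqref{eq:mismatch}.

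\medskip\noindent
\textbf{Step 2: The coupling and its cost converge.}

Match $(Z_j,a_j)$ with $(Z_j,T(Z_j))$. The two points coincide unless $j$ is a mismatch, and they are always within distance $D$. Hence
\[
W_2\bigl(\widehat\gamma^+_{N,M},\gamma_N^{\rm SDOT}\bigr)
\le D\sqrt{(K-1)\Delta_M}+W_2\bigl(\widetilde\gamma_M,\gamma_N^{\rm SDOT}\bigr)\longrightarrow0 .
\]
The function $(z,y)\mapsto\|z-y\|$ is $\sqrt2$-Lipschitz. Its $L^2$ norms under the two measures are $(\widehat C^+_{N,M})^{1/2}$ and $W_2(\nu,\widehat\mu_N)$. Minkowski's inequality, applied under any coupling of the two measures, therefore gives
\[
\bigl|(\widehat C^+_{N,M})^{1/2}-W_2(\nu,\widehat\mu_N)\bigr|
\le\sqrt2\,W_2\bigl(\widehat\gamma^+_{N,M},\gamma_N^{\rm SDOT}\bigr)\longrightarrow0 .\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the appendix gives extensions.

\paragraph{Fractional plans}
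The limits \eqref{eq:limits} also hold for optimal plans $\frac1n\sum_{j,y}w_{jy}\delta_{(Z_j,y)}$ that split samples between targets, where $w_{jy}\ge0$, $\sum_yw_{jy}=1$ and $\sum_jw_{jy}=np_y$. Draw an arrow $T(Z_j)\to y$ of weight $w_{jy}$ whenever $w_{jy}>0$ and $y\ne T(Z_j)$. In Step~1, move back only the smallest weight on the cycle. In Lemma~\ref{lem:count} and Step~2, sum with the weights $w_{jy}$.

\begin{corollary}[Finite-sample bound]\label{cor:rate}
Let $F_M$ be the largest value of the left side of \eqref{eq:mismatch} over all solutions of \eqref{eq:assign}. Then
\[
\E F_M\le\frac{(K-1)^{3/2}}{2\sqrt{MN}}\le\frac{N-1}{2\sqrt M}.
\]
\end{corollary}

\begin{proof}
The cell counts are binomial, so two applications of Cauchy--Schwarz give
$2\,\E\Delta_M\le\sum_y\sqrt{p_y(1-p_y)/n}\le\sqrt{(K-1)/n}$. Insert this in \eqref{eq:mismatch}.
\end{proof}

\subsection{Fixed Block Size $B<N$}

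Fix a unit vector $\theta$. Sort the targets by $\langle\theta,y_i\rangle$ and divide them into consecutive blocks of sizes $b_1,\dots,b_Q$. ReCouple+ sorts $Z_1,\dots,Z_n$ by the same projection and divides them into consecutive \emph{rank blocks} of sizes $Mb_1,\dots,Mb_Q$. It then solves the capacity-$M$ problem within each pair of corresponding blocks. Denote the resulting coupling by $\widehat\gamma^{+,\theta}_{N,B,M}$.

The law of $\langle\theta,Z_1\rangle$ has no atoms, so there are $-\infty=c_0<c_1<\dots<c_Q=\infty$ such that each slab $A_q=\{z:c_{q-1}<\langle\theta,z\rangle\le c_q\}$ has $\nu$-mass $\alpha_q=b_q/N$. Let $\nu_q$ be $\nu$ conditioned on $A_q$, and let $\mu_q$ be the empirical measure of the $q$th target block. Lemma~\ref{lem:weights} gives a map $T_q$ and a unique optimal coupling $\gamma_q^\star$ for $(\nu_q,\mu_q)$. The following result is Theorem~3 of \citet{lim}.

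\begin{theorem}[Fixed-block limit]\label{thm:block}
Almost surely, for every choice of blockwise optimal assignments, $\widehat\gamma^{+,\theta}_{N,B,M}$ converges in $W_2$ to $\sum_q\alpha_q\gamma_q^\star$ as $M\to\infty$, and its cost converges to $\sum_q\alpha_qW_2^2(\nu_q,\mu_q)$.
\end{theorem}

\begin{proof}
Set $T=T_q$ on $A_q$, so that $(Z_j,T(Z_j))$ has law $\sum_q\alpha_q\gamma_q^\star$. Use as labels the pairs $(q,y)$ with $y$ in the support of $\mu_q$, and call $q$ the \emph{level} of the label. There are $K\le N$ labels; put $p_{(q,y)}=\alpha_q\mu_q(\{y\})$.

Let $t_j$ consist of the slab index of $Z_j$ and the point $T(Z_j)$. Let $a_j$ consist of the rank block of $Z_j$ and its assigned target. The $t_j$ are i.i.d.\ with law $p$, and exactly $np_\ell$ of the $a_j$ equal $\ell$. Define $\Delta_M$ as in \eqref{eq:imbalance} with these labels. Define $\Omega_0$ as before, with the new limit law and with \eqref{eq:strict} taken for $(\nu_q,\mu_q)$ when $Z_j\in A_q$.

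We claim that the arrows $t_j\to a_j$ form no cycle on $\Omega_0$. A cycle within one level $q$ involves only samples that lie both in $A_q$ and in rank block $q$, so Step~1 above excludes it. Suppose that a cycle visits several levels, and let $q$ be the lowest. Some arrow $j$ leaves level $q$ upward, and some arrow $k$ enters level $q$ from above. The tails of these arrows give
\[
\langle\theta,Z_j\rangle\le c_q<\langle\theta,Z_k\rangle .
\]
Their heads put $Z_k$ in an earlier rank block than $Z_j$, which contradicts the sorting.

By Lemma~\ref{lem:count}, $t_j\ne a_j$ for at most $n(K-1)\Delta_M$ indices. Every other sample is assigned to $T(Z_j)$, so Step~2 above gives both limits.
\end{proof}

The proof of Corollary~\ref{cor:rate} applies unchanged to these labels, so its bound holds for every block size and every fixed $\theta$.

\end{document}
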